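# Sharp Generalization Guarantees and Benign Overfitting for Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimistic rate bounds the square root of the test error by the square root of the training error plus a complexity term. With exact constants, such a bound explains how a predictor can interpolate noise and remain consistent. Exact constants are known for linear and single-index models. We obtain them for two-layer ReLU networks of arbitrary width, with both layers free. For $n$ Gaussian inputs in dimension $d$ with $d\ll n=O(d^2)$, the complexity term is $\kappa\|f\|\sqrt{d/n}$, where $\|f\|$ is the path norm and $\kappa=\sqrt2\,\Gamma(3/4)/\Gamma(1/4)\approx0.478$. The same constant determines the norm needed to interpolate when $n$ lies between $d$ and $d^2$, up to logarithmic factors. Hence $\kappa$ is optimal. In this range, maximum-margin networks and clipped minimum-norm interpolators are Bayes consistent for noisy multi-index labels.

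## 1 Introduction

### 1.1 Generalization and (interpolating) ReLU networks

We study the test error of two-layer networks
$$f(x)=\sum_j a_j\,\sigma(\langle w_j,x\rangle+b_j),\qquad \sigma(t)=\max(t,0),$$
trained on $n$ noisy samples in $\mathbb R^d$. A wide network can fit every label, and weight decay selects a fit with small path norm $\|f\|=\sum_j|a_j||w_j|$. Classical theory (Bartlett, 1998; Bach, 2017) relates the test error $L$ to the training error $\widehat L$ through bounds of the form
$$L(f)\le \widehat L(f)+C\|f\|\sqrt{d/n}.$$
Fitting noise requires a norm of order $\sqrt{n/d}$. For an interpolating network the right-hand side is therefore a constant, and the bound cannot tell a Bayes-optimal predictor from a useless one.

For linear predictors on Gaussian features, Koehler et al. (2021) and Zhou et al. (2022) overcame this difficulty with *optimistic rates*
$$\sqrt{L(f)}\le\sqrt{\widehat L(f)}+\mathrm{complexity}(f)+o(1)\tag{1}$$
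in which no constant is lost. Suppose that some interpolator has complexity equal to the noise level. Then (1) shows that it is consistent, so its overfitting is *benign*. Any extra factor in (1) destroys this argument.

These proofs apply Gordon's inequality to the data matrix, so the predictor must depend on the input through one linear form. Zhou et al. (2023) reach networks whose hidden units all share the same weight vector. Two questions remain. Does (1) hold with an exact constant for general two-layer networks? And do minimum-norm ReLU networks overfit benignly when there are many more samples than dimensions?

### 1.2 Contributions and related works

We answer both questions positively for Gaussian inputs and sample sizes between $d$ and $d^2$. We prove (1) simultaneously for all networks, with complexity $\kappa\|f\|\sqrt{d/n}$ and no condition on the width or on the arrangement of the neurons. We then show that noise of level $\nu$ can be interpolated exactly with complexity $\nu+o(1)$.

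For general function classes, the optimistic rate of Srebro et al. (2010) loses constant and logarithmic factors. Universality theorems transfer exact Gaussian results to linear models on other features (Montanari and Saeed, 2022; Wen et al., 2025), with a feature map that is fixed in advance. For trained first layers, Erba et al. (2025) derive exact asymptotics with quadratic activations, and Montanari and Urbani (2025) study gradient flow through a Gaussian surrogate and methods from physics.

On the second question, Kornowski et al. (2023) show that overfitting in ReLU networks is not benign for $d=1$ and is benign for $d\gg n^2$. They study the intermediate dimensions only by experiments. Results for leaky ReLU networks need $d\gtrsim n$ (Frei et al., 2023; Karhadkar et al., 2024). Our theorem covers $\sqrt n\ll d\ll n$, up to logarithms, and nonlinear targets. Bubeck et al. (2020) found the weight needed to approximately memorize random labels up to logarithmic factors. We determine its leading constant for exact memorization.

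Section 2 describes the setting. Section 3 states the results and outlines their proofs, and Section 4 gives examples. The appendices contain the full proofs.

## 2 Setup and Assumptions

### 2.1 Networks and their norms

We write $|\cdot|$ for the Euclidean norm. A network has any finite number of neurons. We allow $w_j=0$, so constants are networks. We attach two sizes to its weights:
$$\|f\|=\sum_j|a_j||w_j|,\qquad \|f\|_+=\sum_j|a_j|\,(|w_j|+|b_j|).$$
A *cost* is any functional satisfying $\|f\|\le\mathrm{cost}(f)\le\|f\|_+$. After optimal rescaling of each neuron, weight decay is a cost, whether or not the biases are penalized. We set
$$\chi(t)=\frac1{2\pi\sqrt{1-t^2}},\qquad \kappa=\int_0^1\sqrt{\chi(t)}\,dt=\frac{\sqrt2\,\Gamma(3/4)}{\Gamma(1/4)},\qquad \rho(f)=\kappa\|f\|\sqrt{\frac dn}.$$

### 2.2 Risks and Moreau envelopes

Let $(x_i,y_i)_{i\le n}$ be independent copies of $(x,y)$. For a loss $\ell$ and $\lambda>0$, the Moreau envelope is $\ell_\lambda(s,y)=\inf_{u}\{\ell(u,y)+\lambda(u-s)^2\}$. We define
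$$\widehat L(f)=\frac1n\sum_i\ell(f(x_i),y_i),\qquad L(f)=\mathbb E\,\ell(f(x),y),\qquad L_\lambda(f)=\mathbb E\,\ell_\lambda(f(x),y).$$

### 2.3 Blanket assumptions

All limits are taken as $n\to\infty$. The dimension, the distribution and the loss may depend on $n$. We write $A_n\le o_P(1)$ if $\mathbb P(A_n>\varepsilon)\to0$ for every $\varepsilon>0$. "With high probability" means with probability tending to one.

**Assumption 1 (On the sample size).** $n/d\to\infty$ and $n=O(d^2)$.

**Assumption 2 (On the distribution).** $x\sim N(0,I_d)$. There is a deterministic subspace $V$ of dimension $o(d)$ such that $y$ is independent of $x$ given the orthogonal projection $P_Vx$.

**Assumption 3 (On the loss).** For a constant $\Lambda$, the loss takes values in $[0,\Lambda]$ and is $\Lambda$-Lipschitz in its first argument.

The envelope $\ell_\lambda$ inherits both properties in Assumption 3.

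## 3 Main results and discussions

### 3.1 Sharp generalization guarantees

Let $\mathcal F_R$ be the set of networks with $\|f\|\le R\sqrt{n/d}$ and $|f(0)|\le n$.

**Theorem 3.1.** *For all fixed $R,\lambda>0$,*
$$\sup_{f\in\mathcal F_R}\big\{L_\lambda(f)-\widehat L(f)-\lambda\rho(f)^2\big\}\le o_P(1).$$

This has the form of the linear bound of Zhou et al. (2022). Informally, overfitting can do no more than move the predictions by $\rho(f)$ in root mean square. For the square loss we obtain (1). Let $[s]$ denote $s$ clipped to $[-1,1]$.

**Theorem 3.2.** *Let $|y|\le1$ and $\ell(s,y)=([s]-y)^2$. Then, uniformly over all networks,*
$$\sqrt{L(f)}\le\sqrt{\widehat L(f)}+\kappa\|f\|\sqrt{d/n}+o_P(1).$$

**Remark 3.3 (Interpretation of the constant).** Remove the affine part of a neuron $\sigma(\langle w,\cdot\rangle)$. The Gaussian process associated with the remainder is a spherical spin glass in $w$, and $\kappa$ is its ground-state energy. The affine part has only $d+1\ll n$ degrees of freedom and does not contribute.

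### 3.2 Interpolating networks

This subsection needs a slightly narrower range of sample sizes.

**Assumption 4.** $d\log^9d\le n\le d^2/\log^4d$.

For $r\in\mathbb R^n$, write $\|r\|_{n,p}=(\frac1n\sum_i|r_i|^p)^{1/p}$.

**Theorem 3.4.** *Under Assumption 4, there is a sequence $\varepsilon_n\to0$ such that the following holds with high probability. For every $r\in\mathbb R^n$, some network satisfies $f(x_i)=r_i$ for all $i$ and*
$$\kappa\|f\|_+\sqrt{d/n}\le\|r\|_{n,2}+\varepsilon_n\|r\|_{n,4}.$$

Now let $f^*(x)=\mathbb E[y\mid x]$ and $\nu^2=\mathbb E(y-f^*(x))^2$. We ask that the signal be cheap to represent.

**Assumption 5.** $|y|\le1$, and there are deterministic networks $f^\circ$ with $\|f^\circ\|_+=o(\sqrt{n/d})$ and $\|f^\circ-f^*\|_{L^4}\to0$.

**Theorem 3.5.** *Let Assumptions 4 and 5 hold. Let $\hat f$ minimize a cost, up to an additive $o(\sqrt{n/d})$, under one of the following constraints:*

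- *(interpolation) $f(x_i)=y_i$ for all $i$;*
- *(maximum margin, for $y\in\{\pm1\}$) $y_if(x_i)\ge1$ for all $i$.*

*Then, in probability,*
$$\big\|[\hat f]-f^*\big\|_{L^2}\to0\qquad\text{and}\qquad \mathrm{cost}(\hat f)\sqrt{d/n}-\nu/\kappa\to0.$$
*For binary labels, the excess classification error of $\operatorname{sign}\hat f$ over the Bayes error tends to zero.*

The result lies outside the kernel regime. With $n\ll d^2$ samples, rotation-invariant kernel methods essentially learn only the affine part of the target (Ghorbani et al., 2021).

### 3.3 Idea of the proofs

**The generalization bound.** Maurey's sampling argument reduces $\mathcal F_R$ to networks of width of order $n/d$. Their outputs need not be Gaussian, because the neurons may align. We split them into cells, few enough for a union bound, in which the directions of alignment are fixed. Conditionally on these directions, the outputs are nearly Gaussian, and their covariance takes essentially finitely many values. We then replace the networks by Gaussian processes and apply Gordon's inequality. This leaves the complexity of a single neuron.

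The replacement step follows the free-energy method of Montanari and Saeed (2022). Conditioning on a subspace appears, for fixed features, in Wen et al. (2025). The block form of Gordon's comparison is that of Akhtiamov et al. (2024).

**The cost of interpolation.** By duality, we need a neuron that correlates well with any given weighting of the samples. We grow its weight vector from the origin along the top eigenvectors of a Hessian. This adapts the algorithm of Subag (2021) for spin glasses, with random steps as in Jekel et al. (2025). It gains $\sqrt{\chi(t)}$ at time $t$, for a total of $\kappa$. The generalization bound has the same constant because $\chi^{-1/2}$ is concave.

**Extension: tightness at every training error.** Under Assumptions 4 and 5, let $f^1$ interpolate the residuals $y_i-f^\circ(x_i)$ as in Theorem 3.4. For $t\in[0,1]$, the network $f^\circ+tf^1$ satisfies $\sqrt{\widehat L}\le(1-t)\nu+o_P(1)$ and $\rho\le t\nu+o_P(1)$. Since $\sqrt L\ge\nu$ always holds, Theorem 3.2 is asymptotically an equality along this whole path. In particular, $\kappa$ cannot be decreased.

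## 4 Examples

**Example 4.1 (Multi-index targets).** Let $|y|\le1$ depend on $x$ through $Ax$, where $A$ has a fixed number of orthonormal rows. Let $f^*(x)=F(Ax)$ for a fixed measurable $F$. Networks are dense in $L^4$ of a Gaussian measure (Hornik, 1991). Improving the approximation of $F$ slowly with $n$ gives Assumption 5.

**Example 4.2 (Noisy XOR).** Let $y$ be the sign of the product of two coordinates of $x$, flipped independently with probability $p<1/2$. Under Assumption 4, the maximum-margin network fits every flipped label, and its test error tends to $p$.

**Example 4.3 (Memorization).** For independent random signs, $f^*=0$ and $\nu=1$. Under Assumption 4, the least path norm that fits them is $(1/\kappa+o_P(1))\sqrt{n/d}$, where $1/\kappa\approx2.092$.

## 5 Conclusion and perspectives

We have proved an optimistic rate with the optimal constant for two-layer ReLU networks, and deduced benign overfitting with far more samples than dimensions. The results are asymptotic and concern Gaussian inputs and bounded losses. In particular, we do not control the unclipped square loss. Theorem 3.5 is about global minimizers and does not assert that gradient descent finds them. It would be interesting to obtain rates of convergence and to treat $n\gg d^2$.

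# Appendices

Appendix A reduces Theorem 3.1 to a finite class. Appendix B replaces this class by Gaussian processes, which Appendix C analyzes. Appendix D treats interpolation. Appendix E assembles the theorems, and Appendix F proves two standalone lemmas.

## A Preliminaries

Throughout, $g$ is a standard normal variable and $G$ is an isonormal process, meaning that $\mathbb E\,G(h)G(h')=\langle h,h'\rangle$. The matrix $\mathbf X$ has rows $x_i$. Constants $C$ may depend on $R,\lambda,\Lambda$, on $\sup n/d^2$ and on their subscripts. With high probability,
$$\|\mathbf X\|_{\rm op}^2\le2n,\qquad \max_i|x_i|\le2\sqrt d\le\sqrt n.\tag{2}$$

### A.1 Known results

We freely use Gaussian concentration, the Gaussian Poincaré inequality, bounded differences, symmetrization, contraction, Dudley's bound and the Sudakov–Fernique inequality. We also need the following results.

**(T1) Sudakov's inequality and its dual** (Ledoux and Talagrand, 1991, §3.3). A subset $A$ of a Hilbert space is covered by $\exp(C(\mathbb E\sup_AG)^2/s^2)$ balls of radius $s$. For any norm $\|\cdot\|$ on $\mathbb R^N$, the Euclidean unit ball is covered by $\exp(C(\mathbb E\|\mathbf g\|)^2/s^2)$ balls of radius $s$ for that norm, where $\mathbf g\sim N(0,I_N)$.

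**(T2) Gordon's inequality** (Gordon, 1985). Let $X,Y$ be finite centered Gaussian arrays with $\mathbb EX_{ij}X_{i'j'}\le\mathbb EY_{ij}Y_{i'j'}$ for all indices, and with equality when $i=i'$. Then, for every deterministic array $c$,
$$\mathbb E\min_i\max_j(X_{ij}+c_{ij})\le\mathbb E\min_i\max_j(Y_{ij}+c_{ij}).$$

**(T3) Ground state of spherical spin glasses** (Chen and Sen, 2017; Jagannath and Tobasco, 2017). Let $\xi(t)=\sum_{p=2}^P\gamma_p^2t^p$, and let $H_D$ be the centered Gaussian process on $S^{D-1}$ with covariance $\xi(\langle w,w'\rangle)$. Then
$$\lim_{D\to\infty}\frac{\mathbb E\max H_D}{\sqrt D}=\inf_\phi\frac12\int_0^1\Big(\xi''\phi+\frac1\phi\Big),$$
where $\phi$ ranges over the positive, continuous, non-increasing concave functions on $[0,1]$.

### A.2 Reduction to a finite class

Let $B=R\sqrt{n/d}$ and $\Delta(\mathcal A)=\sup_{f\in\mathcal A}\{L_\lambda(f)-\widehat L(f)\}$. For $u=(w,b)\in S^{d-1}\times[-\sqrt n,\sqrt n]$, put $\varphi_u(x)=\sigma(\langle w,x\rangle+b)-\sigma(b)$. Then
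$$|\varphi_u(x)|\le|\langle w,x\rangle|,\qquad|\varphi_u(x)-\varphi_{u'}(x)|\le|\langle w-w',x\rangle|+|b-b'|.\tag{3}$$
Let $\mathcal H$ be the class of functions $a_0+\sum_ja_j\varphi_{u_j}$ with $|a_0|\le n$ and $\sum_{j\ge1}|a_j|\le B$.

**Proposition A.1.** *Fix $\varepsilon\in(0,1)$ and let $k=\lceil B^2/\varepsilon^2\rceil$. There is a deterministic set $\mathcal G\subset\mathcal H$ of at most $e^{C_\varepsilon n}$ functions of the form*
$$a_0+\sum_{j=1}^ka_j\varphi_{u_j},\qquad |a_j|=B/k\le k^{-1/2}\quad(1\le j\le k),\tag{4}$$
*such that $\mathbb E\Delta(\mathcal F_R)\le\mathbb E\Delta(\mathcal G)+C\varepsilon+o(1)$.*

We first record an entropy bound.

**Lemma A.2.** *Let $U$ be a subspace and $s\in(0,1]$. The class $\{\mathbb E[f\mid P_Ux]:f\in\mathcal H\}$ can be split into $\exp(CB^2(\dim U+\log n)/s^2)$ sets of $L^2$-diameter at most $s$.*

*Proof.* The function $\mathbb E[\varphi_u\mid P_Ux]$ has $L^2$-norm at most one. It is Lipschitz in the parameters $(P_Uw,|P_{U^\perp}w|,b)$. By Dudley's bound, the expected supremum of $|G|$ over these functions is at most $C\sqrt{\dim U+\log n}$. The same bound holds over their absolutely convex hull. Apply (T1) and discretize $a_0$. ∎

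*Proof of Proposition A.1.* Normalize the weights of $f\in\mathcal F_R$ and clip its biases. This gives a function in $\mathcal H$ with $a_0=f(0)$ that agrees with $f$ on $\{|x|\le\sqrt n\}$. The loss is bounded, so replacing $\mathcal F_R$ by $\mathcal H$ costs $o(1)$.

Add two cancelling neurons to obtain $\sum_{j\ge1}|a_j|=B$. Sample $k$ neurons independently, with probabilities $|a_j|/B$. This gives an unbiased estimate of the form (4). By (2) and (3), its mean squared errors under the true and empirical laws sum to at most $3B^2/k\le3\varepsilon^2$. We may thus restrict to functions of the form (4), at a cost $C\varepsilon+o(1)$.

Split these functions into blocks of $L^2$-diameter at most $\varepsilon$, in which the signs agree and $a_0$ and each $u_j$ vary by at most $\tau$. By Lemma A.2 with $U=\mathbb R^d$, and since $kd\le C_\varepsilon n$, at most $e^{C_{\varepsilon,\tau}n}$ blocks are needed. Let $\mathcal G$ contain one function from each block.

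Differences within a block belong to
$$\mathcal D=[-\tau,\tau]+B\,\mathrm{absconv}\{\varphi_u-\varphi_{u'}:|u-u'|\le\tau\}.$$
By (3), the Rademacher process $n^{-1/2}\sum_i\epsilon_i\varphi_u(x_i)$ has sub-Gaussian increments in $u$. Symmetrization, contraction and Dudley's bound give
$$\mathbb E\sup_{h\in\mathcal D}\Big\{\frac1n\sum_i|h(x_i)|-\mathbb E|h|\Big\}\le C\tau\sqrt{\log(C/\tau)}.$$
Choose $\tau$ so that this is at most $\varepsilon$. The Lipschitz property of $\ell$ and $\ell_\lambda$ completes the proof. ∎

## B From networks to Gaussian processes

Fix $\varepsilon$ and $\mathcal G$ as above, so that $k\to\infty$ and $k\le C_\varepsilon d$. Fix also a large integer $M$, and set $q=M^{12}$ and $\eta=M^{-3}$. In this appendix and the next, $n$ is large depending on $\varepsilon$ and $M$. All estimates are uniform over the cells defined below.

**Cells.** Let $W\in\mathbb R^{k\times d}$ be the weight matrix of $f\in\mathcal G$, so that $\|W\|_F^2=k$. By the dual Sudakov inequality, $\mathcal G$ splits into $\exp(Ck(k+d)/M^2)$ sets in which the matrices $W$ have diameter at most $M$ in operator norm.

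In each set, choose one matrix $W_0$. Let $U_0$ be the span of its top $q$ right singular vectors. Let $U$ be the span of $V$ and its top $q+\lfloor k/M^2\rfloor$ right singular vectors. Every $W$ in the set satisfies
$$\|WP_{U^\perp}\|_{\rm op}\le2M,\qquad\|WP_{U_0^\perp}\|_{\rm op}\le M+\sqrt{k/q}.\tag{5}$$
Using Lemma A.2, refine the partition so that the functions $m_f=\mathbb E[f\mid P_Ux]$ have $L^2$-diameter at most $M^{-1/2}$ in each part. We call these parts *cells*. Since $\dim U\le k/M^2+o(d)$, there are at most $\exp(C_\varepsilon n/M)$ cells.

**The Gaussian model of a cell.** Fix a cell $\mathcal C$, and let $m$ be one of its functions $m_f$. Write $x=(z,z',x'')$ along $U_0$, $U\cap U_0^\perp$ and $U^\perp$. Choose points $z_1,\dots,z_J\in U_0$, with $J$ depending only on $M$, such that the point $z_{c(x)}$ nearest to $z$ satisfies $\mathbb E|z-z_{c(x)}|\le M^{-6}$.

Let $f^\eta$ be $f$ with $\sigma$ replaced by $\sigma_\eta(t)=\mathbb E\,\sigma(t+\eta g)$. Put
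$$h_f=f^\eta-\mathbb E[f^\eta\mid z,z'],\qquad h_f^c=h_f(z_c,\cdot,\cdot).$$
We view $h_f^c$ as an element of $L^2$ of the Gaussian measure on $U_0^\perp$. Given $(x,y)$, let $Z$ be a centered Gaussian process on $\mathcal C$ with covariance $K_{c(x)}(f,f')=\langle h_f^{c(x)},h_{f'}^{c(x)}\rangle$. For independent copies $(x_i,y_i,Z_i)$, set
$$\widetilde\Delta(\mathcal C)=\max_{f\in\mathcal C}\Big\{L_\lambda(f)-\frac1n\sum_i\ell\big(m(x_i)+Z_i(f),y_i\big)\Big\}.$$

**Proposition B.1.** *For every $\beta\ge1$,*
$$\mathbb E\Delta(\mathcal G)\le\max_{\mathcal C}\mathbb E\widetilde\Delta(\mathcal C)+C_\varepsilon/\beta+C_{\varepsilon,\beta}M^{-1/2}.$$

The proof rests on a central limit theorem, which we obtain by the method of Chatterjee (2009).

**Lemma B.2.** *Let $f_1,\dots,f_p\in\mathcal C$. Let $\Psi$ be bounded, with $\Psi(\cdot,y)$ $1$-Lipschitz on $\mathbb R^p$ for every $y$. Then*
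$$\big|\mathbb E\Psi\big((f_l(x))_{l},y\big)-\mathbb E\Psi\big((m(x)+Z(f_l))_{l},y\big)\big|\le C_pM^{-1/2}.$$

*Proof.* *Step 1: Smoothing.* For every $b$, we have $\mathbb E(\sigma'-\sigma_\eta')^2(g+b)\le\eta$. The Poincaré inequality in $x''$, together with (4) and (5), gives $\|f-m_f-h_f\|_{L^2}^2\le4M^2\eta$. Hence $\|f-m-h_f\|_{L^2}\le3M^{-1/2}$, and we may replace each $f_l$ by $m+h_{f_l}$.

*Step 2: Concentration of the covariance.* The gradient of $h_f$ in $x''$ is
$$D_f(x)=P_{U^\perp}W^\top\big(a_j\sigma_\eta'(\langle w_j,x\rangle+b_j)\big)_{j\le k}.$$
Since $0\le\sigma'_\eta\le1$ and $0\le\sigma''_\eta\le1/\eta$,
$$|D_f|\le2M,\qquad|D_f(x)-D_f(\tilde x)|\le2M^4k^{-1/2}|W(x-\tilde x)|.\tag{6}$$
With $\tilde x''$ an independent copy of $x''$, define
$$T_{f,f'}(x)=\int_0^1\Big\langle D_f(x),\ \mathbb E_{\tilde x''}D_{f'}\big(z,z',sx''+\sqrt{1-s^2}\,\tilde x''\big)\Big\rangle ds.$$
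Let $\mathbf h=(h_{f_l})_l$. For smooth Lipschitz $F$, the Gaussian covariance identity gives
$$\mathbb E_{x''}[h_{f'}F(\mathbf h)]=\sum_l\mathbb E_{x''}[T_{f_l,f'}\,\partial_lF(\mathbf h)].\tag{7}$$
In particular, $\mathbb E\,T_{f,f'}(z_c,z',x'')=K_c(f,f')$.

By (5) and (6), $T_{f,f'}$ is $8M^5$-Lipschitz in $z$ and $8M^5(Mk^{-1/2}+M^{-6})$-Lipschitz in $(z',x'')$. The choice of the points $z_c$ and the Poincaré inequality yield
$$\mathbb E|T_{f,f'}(x)-K_{c(x)}(f,f')|\le17/M.\tag{8}$$

*Step 3: Interpolation.* Convolve $\Psi$ with a Gaussian of scale $M^{-1/2}$. This changes it by at most $\sqrt{p/M}$ and bounds its second derivatives by $M^{1/2}$.

Since $V\subset U$, the vector $x''$ is standard Gaussian given $(z,z',y)$. Let $\mathbf Z=(Z(f_l))_l$. By (7) and Gaussian integration by parts, the derivative in $t$ of $\mathbb E\Psi(m\mathbf 1+\sqrt t\,\mathbf h+\sqrt{1-t}\,\mathbf Z,y)$ equals
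$$\frac12\sum_{l,l'}\mathbb E\Big[\partial_{ll'}\Psi\cdot\big(T_{f_l,f_{l'}}-K_{c(x)}(f_l,f_{l'})\big)\Big].$$
By (8), its absolute value is at most $9p^2M^{-1/2}$. ∎

*Proof of Proposition B.1.* Each $\Delta(\mathcal C)$ has bounded differences $\Lambda/n$. The bound on the number of cells therefore gives $\mathbb E\Delta(\mathcal G)\le\max_{\mathcal C}\mathbb E\Delta(\mathcal C)+C_\varepsilon M^{-1/2}$.

Fix a cell. In both $\Delta(\mathcal C)$ and $\widetilde\Delta(\mathcal C)$, replace $\max_f\{\cdot\}$ by $(\beta n)^{-1}\log\sum_fe^{\beta n\{\cdot\}}$. This changes each by at most $C_\varepsilon/\beta$. Now replace $f(x_i)$ by $m(x_i)+Z_i(f)$, one index at a time. One replacement changes the expectation by
$$\frac1{\beta n}\,\mathbb E\Big[\log\int e^{-\beta\ell(m(x)+Z(f),y)}d\mu(f)-\log\int e^{-\beta\ell(f(x),y)}d\mu(f)\Big].$$
Here $\mu$ is the Gibbs probability measure on $\mathcal C$ formed from all the other terms. It is independent of $(x,y,Z)$.

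Both integrals lie in $[e^{-\beta\Lambda},1]$. On this interval, approximate the logarithm within $1$ by a polynomial. The $p$-th power of either integral is an average, under $\mu^{\otimes p}$, of a bounded Lipschitz function of $p$ outputs, so Lemma B.2 applies to it. Each replacement thus costs at most $(2+C_\beta M^{-1/2})/(\beta n)$. Sum over the $n$ replacements. ∎

## C The bound in the Gaussian model

**Proposition C.1.** *For every cell, $\mathbb E\widetilde\Delta(\mathcal C)\le\lambda\kappa^2R^2+CM^{-1/2}+o(1)$.*

Let $s_c(f)=\|h^c_f\|_{L^2}$. By (6) and the Poincaré inequality, $s_c(f)\le2M$. For independent isonormal processes $G_1,\dots,G_J$, set
$$H=\max_{f\in\mathcal C}\Big(\sum_cG_c(h^c_f)^2\Big)^{1/2}.$$

**Lemma C.2.** $\mathbb EH^2\le(\kappa^2R^2+o(1))\,n$.

*Proof.* Split $h^c_f$ into its linear part and its Hermite components of degree at least two. The linear part has norm at most $2M$ and lies in a space of dimension at most $d$. It contributes at most $2M\sqrt{Jd}=o(\sqrt n)$ to $(\mathbb EH^2)^{1/2}$.

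Let $\psi_{w,b}$ be $\sigma(\langle w,\cdot\rangle+b)$ minus its $L^2$-projection on the affine functions. The operator $Q=I-\mathbb E[\,\cdot\mid z']$ is an orthogonal projection that preserves Hermite degree. Fixing $z=z_c$ shifts the bias of a neuron and projects its weight on $U_0^\perp$. Smoothing averages over biases. By homogeneity of $\sigma$, the $J$-tuple of nonlinear parts therefore lies in $B$ times the closed absolutely convex hull of
$$\big\{(Q\psi_{w,b_c})_{c\le J}:\ w\in U_0^\perp,\ |w|=1,\ b\in\mathbb R^J\big\}.$$
Its contribution to $H$ is at most $B\sup_{w,b,|t|=1}\sum_ct_cG_c(Q\psi_{w,b_c})$.

By Sudakov–Fernique, removing $Q$ can only increase the mean of this supremum. Lemma F.1 then bounds the mean by $(\kappa+o(1))\sqrt d$. The variance of the supremum is at most one, and $B^2d=R^2n$. ∎

*Proof of Proposition C.1.* Condition on $(x_i,y_i)_i$, and write $c_i=c(x_i)$. For $u\in\mathbb R^n$, let $u^c$ be its restriction to $\{i:c_i=c\}$. For $t\in\mathbb R^n$, set
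$$\Phi_f(t)=\sum_i\ell(m(x_i)+t_i,y_i)-nL_\lambda(f).$$
This function is $\Lambda\sqrt n$-Lipschitz, and $-n\widetilde\Delta(\mathcal C)=\min_f\Phi_f((Z_i(f))_i)$.

Take independent standard normal variables $g_i$ and $g'_c$, and put $\zeta(f)=(s_{c_i}(f)g_i)_i$. Define
$$Y_{f,u}=\sum_iu_iZ_i(f)+\sum_c|u^c|\,s_c(f)\,g'_c,\qquad X_{f,u}=\langle u,\zeta(f)\rangle-\sum_c|u^c|\,G_c(h_f^c).$$
Then
$$\mathbb EY_{f,u}Y_{f',v}-\mathbb EX_{f,u}X_{f',v}=\sum_c\big(|u^c||v^c|-\langle u^c,v^c\rangle\big)\big(s_c(f)s_c(f')-K_c(f,f')\big).$$
This is nonnegative, and it vanishes when $f=f'$.

Apply (T2) with the shift $\Phi_f(t)-\langle u,t\rangle$, minimizing over $(f,t)$ and maximizing over $|u|\le\Lambda\sqrt n$. The inequality extends from finite index sets by continuity and dominated convergence.

On the side of $Y$, choose $t=(Z_i(f))_i$. The expected min-max is then at most $-n\mathbb E\widetilde\Delta(\mathcal C)+2M\Lambda\sqrt{nJ}$.

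On the side of $X$, the Cauchy–Schwarz inequality shows that the maximum over $u$ is at least
$$\begin{aligned}\Phi_f(t)+\Lambda\sqrt n\,\big(|\zeta(f)-t|-H\big)_+&\ge\min_{|e|\le H}\Phi_f(\zeta(f)+e)\\&\ge\sum_i\ell_\lambda\big(m(x_i)+\zeta_i(f),y_i\big)-nL_\lambda(f)-\lambda H^2.\end{aligned}$$
The first inequality uses the Lipschitz property of $\Phi_f$, and the second uses the definition of $\ell_\lambda$. Removing the conditioning, we obtain
$$\mathbb E\widetilde\Delta(\mathcal C)\le\frac{\lambda\mathbb EH^2}n+\mathbb E\max_f\Big\{L_\lambda(f)-\frac1n\sum_i\ell_\lambda\big(m(x_i)+s_{c_i}(f)g_i,y_i\big)\Big\}+o(1).$$
The last average depends on $f$ only through $(s_c(f))_c\in[0,2M]^J$. By symmetrization and contraction, replacing it by its mean costs at most $CM\sqrt{J/n}$. By Lemma B.2 with $p=1$, this mean is within $CM^{-1/2}$ of $L_\lambda(f)$. Lemma C.2 completes the proof. ∎

## D The cost of interpolation

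Assumption 4 holds in this appendix. Let $\alpha=\sqrt{n\log d}/d$, so that $\alpha\log d\to0$. For $\theta\in\mathbb R^n$, let $\theta_I$ be $\theta$ with the entries outside $I$ set to zero, and define
$$N(\theta)=\max_{|w|+|b|\le1}\Big|\sum_i\theta_i\,\sigma(\langle w,x_i\rangle+b)\Big|.$$

**Proposition D.1.** *Fix $\varepsilon>0$. With high probability, for all $\theta\in\mathbb R^n$ and all $I\subset[n]$,*
$$N(\theta)/\sqrt d\ge(\kappa-\varepsilon)|\theta_I|-C_\varepsilon\big(\sqrt d\,\|\theta_I\|_\infty+\alpha|\theta|\big).$$

We first control all the Hessians that the proof can meet. For $\delta\in(0,1)$, let $\mathcal S_\delta=\{\Sigma:0\preceq\Sigma\preceq I_d/(\delta d),\ \operatorname{tr}\Sigma=1\}$, and define
$$S(v)=\sum_iv_i(x_ix_i^\top-I_d),\qquad\Theta(v)=\max_{\Sigma\in\mathcal S_\delta}\langle\Sigma,S(v)\rangle.$$

**Lemma D.2.** *For each $\varepsilon\in(0,1)$ there is $\delta$ such that, with high probability, for all $v$ and $I$,*
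$$2(1-\varepsilon)|v_I|-C_\varepsilon\big(\sqrt d\,\|v_I\|_\infty+\alpha|v|\big)\le\Theta(v)/\sqrt d\le C_\varepsilon|v|.$$

*Proof.* Choose $\delta$ smaller than the mass of $(2-\varepsilon,2]$ under the semicircle law on $[-2,2]$.

*Step 1: Concentration.* Let $|v|=1$. We have $\|\Sigma\|_F^2\le1/(\delta d)$ and $\mathbb E\|S(v)\|_F^2=d^2+d$. With Jensen's inequality, this gives $0\le\mathbb E\Theta(v)\le\sqrt{2d/\delta}$.

Project each $x_i$ on the ball of radius $2\sqrt d$. This changes nothing on the event (2), and it changes $\mathbb E\Theta(v)$ by an exponentially small amount. After projection, $\Theta(v)$ is a $4/(\delta\sqrt d)$-Lipschitz function of $\mathbf X$. Take a $1/d$-net of the unit sphere, of size at most $(3d)^n$. By Gaussian concentration, with high probability every point of the net satisfies
$$|\Theta(v)-\mathbb E\Theta(v)|\le C_\varepsilon\alpha\sqrt d.\tag{9}$$
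Since $\Theta$ is sublinear, its maximum on the sphere is at most twice its maximum on the net. This proves the upper bound. It also shows that $\Theta$, like its mean, is $C_\varepsilon\sqrt d$-Lipschitz in $v$. Hence (9) extends to the whole sphere.

*Step 2: The mean.* Consider deterministic unit vectors with $\sqrt d\|v\|_\infty\to0$. By Lemma F.2, with high probability $S(v)$ has $\lceil\delta d\rceil$ eigenvalues above $(2-\varepsilon)\sqrt d$. The normalized projection on the corresponding eigenvectors lies in $\mathcal S_\delta$. By (9), $\mathbb E\Theta(v)\ge2(1-\varepsilon)\sqrt d$ for large $n$.

This holds along every such sequence. So there is $\vartheta>0$ such that, for large $n$, it holds for all unit $v$ with $\sqrt d\|v\|_\infty\le\vartheta$. Since $\mathbb E\Theta\ge0$, every $v$ satisfies
$$\mathbb E\Theta(v)\ge2(1-\varepsilon)\sqrt d\,\big(|v|-\sqrt d\|v\|_\infty/\vartheta\big).$$
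Finally, $S(v-v_I)$ is centered and independent of $S(v_I)$. Jensen's inequality gives $\mathbb E\Theta(v)\ge\mathbb E\Theta(v_I)$. Combine this with (9). ∎

*Proof of Proposition D.1.* Fix data satisfying (2) and Lemma D.2. Expectations in this proof are over auxiliary randomness only. Since $N(-\theta)=N(\theta)$, we may assume that $\sum_i\theta_i\ge0$. We may also assume that $\theta_I\ne0$.

*Step 1: A random neuron.* Let $p_s$ be the $N(0,s)$ density, let $t_1=1-\varepsilon^2$, and set $F(t,s)=\frac12\mathbb E|s+\sqrt{1-t}\,g|$. Then $\partial_s^2F=p_{1-t}$ and $\partial_tF=-\frac12p_{1-t}$.

Let $w_0=0$ and $dw_t=\Sigma_t^{1/2}d\mathsf B_t$, where $\mathsf B$ is a Brownian motion in $\mathbb R^d$ and $\Sigma_t\in\mathcal S_\delta$ is adapted. Put $v_t=(\theta_i\,p_{1-t}(\langle w_t,x_i\rangle))_i$. Itô's formula gives
$$\mathbb E\sum_i\theta_iF(t_1,\langle w_{t_1},x_i\rangle)=F(0,0)\sum_i\theta_i+\frac12\int_0^{t_1}\mathbb E\langle\Sigma_t,S(v_t)\rangle\,dt.$$
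Since $|s|=\sigma(s)+\sigma(-s)$, the left side is at most $(\mathbb E|w_{t_1}|+\varepsilon)N(\theta)\le(1+\varepsilon)N(\theta)$.

Take $\Sigma_t$ piecewise constant, equal on each time step to a maximizer in $\Theta(v_t)$ at the start of the step. The data are fixed, and $v_t$ is a Lipschitz function of $(t,w_t)$ for $t\le t_1$. Up to an error that vanishes with the step size,
$$(1+\varepsilon)N(\theta)\ge\frac12\int_0^{t_1}\mathbb E\,\Theta(v_t)\,dt.\tag{10}$$

*Step 2: The size of $v_t$.* Fix $t\le t_1$. For $\tau\le t$, let
$$e_\tau(s)=\mathbb E\,p_{1-t}^2(s+\sqrt{t-\tau}\,g),\qquad Y_\tau=\sum_{i\in I}\theta_i^2\,e_\tau(\langle w_\tau,x_i\rangle).$$
Then $Y_t=|(v_t)_I|^2$, and a Gaussian integral gives $Y_0=\chi(t)|\theta_I|^2$. The first two derivatives of $e_\tau$ are bounded by $C_\varepsilon$.

The drift of $Y$ is
$$\frac12\sum_{i\in I}\theta_i^2\,e''_\tau(\langle w_\tau,x_i\rangle)\,(x_i^\top\Sigma_\tau x_i-1).$$
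By the upper bound in Lemma D.2, applied with both signs, its absolute value is at most $C_\varepsilon\sqrt d\|\theta_I\|_\infty|\theta_I|$. The quadratic variation of $Y$ grows at rate at most
$$C_\varepsilon\frac{\|\mathbf X\|^2_{\rm op}}{\delta d}\|\theta_I\|_\infty^2|\theta_I|^2\le C_\varepsilon d\,\|\theta_I\|_\infty^2|\theta_I|^2.$$
Thus $\mathbb E|Y_t-Y_0|\le C_\varepsilon\sqrt d\|\theta_I\|_\infty|\theta_I|$. Using $|\sqrt{Y_t}-\sqrt{Y_0}|\le|Y_t-Y_0|/\sqrt{Y_0}$ and $\chi\ge1/(2\pi)$, we get
$$\mathbb E|(v_t)_I|\ge\sqrt{\chi(t)}\,|\theta_I|-C_\varepsilon\sqrt d\,\|\theta_I\|_\infty.\tag{11}$$

*Step 3: Conclusion.* Insert the lower bound of Lemma D.2 in (10). Then use (11) and $|(v_t)_i|\le|\theta_i|/\varepsilon$, and let the step size tend to zero. This gives the claim with $\frac{1-\varepsilon}{1+\varepsilon}\int_0^{t_1}\sqrt\chi$ in place of $\kappa-\varepsilon$. That quantity tends to $\kappa$ as $\varepsilon\to0$. ∎

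Proposition D.1 says little about the largest entries of $\theta$. Neurons with a threshold handle them.

**Lemma D.3.** *Let $s=\lfloor c_0d/\log n\rfloor$ for a small absolute constant $c_0$. With high probability, every $\theta$ satisfies $N(\theta)\ge\sqrt s\,|\theta_A|/4$, where $A$ indexes the $s$ entries of $\theta$ of largest magnitude.*

*Proof.* Gaussian singular value bounds and a union bound give the restricted isometry property: $\|\mathbf X_E\mathbf X_E^\top/d-I\|_{\rm op}\le1/10$ for every set $E$ of at most $2s$ rows.

Put $w=\mathbf X^\top\theta_A/d$, $e=\mathbf Xw-\theta_A$ and $b=|\theta_A|/(10\sqrt s)$. Then $|w|\le1.1|\theta_A|/\sqrt d$, and $|e_E|\le|\theta_A|/10$ whenever $|E|\le s$. In particular, $E=\{i\notin A:|e_i|>b\}$ has fewer than $s$ elements, so $|\theta_E|\le|\theta_A|$. It follows that
$$\begin{aligned}\sum_i\theta_i\big[\sigma(\langle w,x_i\rangle-b)-\sigma(-\langle w,x_i\rangle-b)\big]&\ge|\theta_A|^2-|\theta_A|\big(|e_A|+b\sqrt s\big)-|\theta_E||e_E|\\&\ge0.7\,|\theta_A|^2.\end{aligned}$$
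The left side is at most $2(|w|+b)N(\theta)\le2.4\,|\theta_A|N(\theta)/\sqrt s$. ∎

## E Proof of the main results

*Proof of Theorem 3.1.* Propositions A.1, B.1 and C.1 give
$$\limsup_n\mathbb E\Delta(\mathcal F_R)\le\lambda\kappa^2R^2+C\varepsilon+C_\varepsilon/\beta+C_{\varepsilon,\beta}M^{-1/2}.$$
Let $M\to\infty$, then $\beta\to\infty$, then $\varepsilon\to0$. By bounded differences, $\Delta(\mathcal F_R)\le\lambda\kappa^2R^2+o_P(1)$. Apply this to each radius in an arbitrarily fine finite grid of $(0,R]$. ∎

*Proof of Theorem 3.2.* Since $L\le4$, the claim is trivial when $\rho(f)\ge2$. Suppose that $\rho(f)<2$ and $|f(0)|>n$. The network is $\|f\|$-Lipschitz, so for large $n$ the function $[f]$ is constant, equal to $\pm1$, on $\{|x|\le\sqrt n\}$. We may replace $f$ by that constant. It thus suffices to consider $\mathcal F_{2/\kappa}$.

The function $\sqrt\ell$ is $1$-Lipschitz, so the Cauchy–Schwarz inequality gives $\ell\le(1+1/\lambda)\ell_\lambda$, as in Zhou et al. (2023). By Theorem 3.1, uniformly in $f$,
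$$L(f)\le(1+1/\lambda)\widehat L(f)+(1+\lambda)\rho(f)^2+o_P(1).$$
The infimum over $\lambda$ of the first two terms is $(\sqrt{\widehat L}+\rho)^2$. As $(\widehat L,\rho)$ lies in $[0,4]\times[0,2]$, finitely many values of $\lambda$ approximate this infimum uniformly to any given accuracy. ∎

*Proof of Theorem 3.4.* Fix $\varepsilon\in(0,\kappa)$, and work on the events of Proposition D.1 and Lemma D.3. The latter shows that $N$ is a norm. Let $N(\theta)=\sqrt d$. By Lemma D.3,
$$|\theta_A|\le C\sqrt{\log d},\qquad\sqrt d\,\|\theta_{A^c}\|_\infty\le\sqrt{d/s}\,|\theta_A|\le C\log d.$$
Proposition D.1 with $I=A^c$, together with $\alpha\to0$, gives $|\theta|\le C_\varepsilon\log d$.

Apply Proposition D.1 again, now with $I=\{i:|\theta_i|\le1/(\sqrt d\log d)\}$. Since $\alpha\log d\to0$, we get $|\theta_I|\le(1+o(1))/(\kappa-\varepsilon)$. The complement of $I$ has at most $C_\varepsilon d\log^4d$ elements. By Hölder's inequality, every $r$ satisfies
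$$\frac{\langle\theta,r\rangle}{\sqrt n}\le\frac{1+o(1)}{\kappa-\varepsilon}\|r\|_{n,2}+C_\varepsilon\Big(\frac{d\log^8d}n\Big)^{1/4}\|r\|_{n,4}=:\omega(r).$$
By homogeneity, $\langle\theta,r\rangle\le\omega(r)\sqrt{n/d}\,N(\theta)$ for all $\theta$.

The norm $N$ is the support function of the compact convex hull of the vectors $\pm(\sigma(\langle w,x_i\rangle+b))_i$ with $|w|+|b|\le1$. So $r$ lies in $\omega(r)\sqrt{n/d}$ times this hull. This gives an interpolating network with $\|f\|_+\le\omega(r)\sqrt{n/d}$. To conclude, use Assumption 4 and $\|r\|_{n,2}\le\|r\|_{n,4}$, and let $\varepsilon$ tend to zero slowly with $n$. ∎

*Proof of Theorem 3.5.* Let $r_i=y_i-f^\circ(x_i)$. By Assumption 5, $\mathbb Er_i^4$ is bounded and $\mathbb Er_i^2=\nu^2+o(1)$. Hence $\|r\|_{n,4}$ is bounded in probability, and $\|r\|_{n,2}-\nu\to0$ in probability.

Add to $f^\circ$ the network given by Theorem 3.4. The sum satisfies either constraint, so
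$$\rho(\hat f)\le\kappa\,\mathrm{cost}(\hat f)\sqrt{d/n}\le\nu+o_P(1).$$
Under either constraint, $[\hat f(x_i)]=y_i$ for all $i$. Theorem 3.2 therefore gives
$$\sqrt{\nu^2+\big\|[\hat f]-f^*\big\|_{L^2}^2}=\sqrt{L(\hat f)}\le\rho(\hat f)+o_P(1).$$
Since $\nu\le1$, the two displays imply both limits. For binary labels, the excess classification error is at most $\mathbb E\big|[\hat f]-f^*\big|$, which tends to zero. ∎

## F Technical lemmas

**Lemma F.1 (One neuron).** *Fix $J$. Let $G_1,\dots,G_J$ be independent isonormal processes on $L^2$ of the standard Gaussian measure on $\mathbb R^D$, and let $\psi_{w,b}$ be as in Lemma C.2. As $D\to\infty$,*
$$\mathbb E\sup_{w\in S^{D-1},\ b\in\mathbb R^J,\ t\in S^{J-1}}\ \sum_ct_cG_c(\psi_{w,b_c})\le(\kappa+o(1))\sqrt D.$$

*Proof.* Expand $\psi_{w,b}=\sum_{p\ge2}\gamma_p(b)\mathrm{He}_p(\langle w,\cdot\rangle)$ in orthonormal Hermite polynomials. Then $\sum_pp\,\gamma_p(b)^2\le\mathbb E\,\sigma'(g+b)^2\le1$. We split the sum at a fixed degree $P$.

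*Step 1: High degrees.* The map $w\mapsto\psi_{w,b}$ is $1$-Lipschitz into $L^2$. The curve $b\mapsto\psi_{w,b}$ has bounded length, because its speed is at most $(\mathbb P(g>b)\mathbb P(g<b))^{1/2}$. The index set therefore has covering numbers at most $(C_J/s)^{D+2J}$ at scale $s$. The part of degree above $P$ has variance at most $1/P$. By Dudley's bound, it contributes at most $C_J\sqrt{D\log P/P}$.

*Step 2: Low degrees.* The remaining process is $\sum_c\sum_{p=2}^Pt_c\gamma_p(b_c)H_{c,p}(w)$, where the $H_{c,p}$ are independent with covariance $\langle w,w'\rangle^p$. Each satisfies $\mathbb E\max|H_{c,p}|\le C_p\sqrt D$, and the coefficients range over a bounded set of fixed dimension. By a finite net of this set and Gaussian concentration, it suffices to treat fixed $(b,t)$.

For fixed $(b,t)$, we are in the setting of (T3), with $\xi(s)=\sum_c\sum_{p=2}^Pt_c^2\gamma_p(b_c)^2s^p$. Let $g,g'$ be standard normal variables with correlation $s\in[0,1)$. The second derivative in $s$ of $\mathbb E\,\sigma(g+b)\sigma(g'+b)$ is their joint density at $(-b,-b)$. That is,
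$$\sum_{p\ge2}p(p-1)\gamma_p(b)^2s^{p-2}=e^{-b^2/(1+s)}\chi(s).$$
Hence $\xi''\le\chi$ on $[0,1)$.

For $\delta>0$, the function $\phi(s)=\chi(s)^{-1/2}+\delta=\sqrt{2\pi}\,(1-s^2)^{1/4}+\delta$ is positive, non-increasing and concave. Using it in (T3) bounds the limit by $\kappa+\delta/8$. Let $\delta\to0$ and $P\to\infty$. ∎

**Lemma F.2 (Semicircle law).** *Let $n=o(d^2)$, and let $v\in\mathbb R^n$ be deterministic unit vectors with $\sqrt d\|v\|_\infty\to0$. Then the spectral distribution of $S(v)/\sqrt d$ converges in probability to the semicircle law on $[-2,2]$.*

*Proof.* Fix $\zeta\in\mathbb C\setminus\mathbb R$, and consider the Stieltjes transform $d^{-1}\operatorname{tr}(S(v)/\sqrt d-\zeta)^{-1}$. One index at a time, replace $x_ix_i^\top-I_d$ by an independent GOE matrix, with variance $1$ off the diagonal and $2$ on it. The two matrices have the same first two moments.

Expand the resolvent to second order in the summand $A_i$ being replaced. The remainder in the transform is at most $\operatorname{tr}|A_i|^3/(d\,|\mathrm{Im}\,\zeta|^4)$. In both models, $\mathbb E\operatorname{tr}|A_i|^3\le C|v_i|^3d^{3/2}$. The expected transform therefore changes in total by at most $C_\zeta\sqrt d\sum_i|v_i|^3\le C_\zeta\sqrt d\|v\|_\infty$, which tends to zero. The final matrix is a normalized GOE matrix, so Wigner's theorem identifies the limit of the expectation.

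Resampling one $x_i$ changes $S(v)$ by a matrix of rank at most two, and hence changes the transform by at most $C_\zeta/d$. By bounded differences, its variance is at most $C_\zeta n/d^2$, which tends to zero. ∎
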